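# On the Sizes of the Markov Equivalence Classes of the Chain Graph Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how rare large Markov equivalence classes of chain graphs are. Sonntag and Peña found by sampling that the average number of chain graphs per independence model appears to settle at a constant, as it does for directed acyclic graphs. We show that this similarity does not extend to large classes. For each of the Lauritzen-Wermuth-Frydenberg, Andersson-Madigan-Perlman and multivariate regression interpretations, the fraction of chain graphs on $n$ labelled nodes whose class has at least $t$ members is
$$2^{-(2\sqrt2/3+o(1))(\log_2 t)^{3/2}}$$
as $t\to\infty$, uniformly for $n\ge 2\log_2t$. The lower bound comes from an explicit construction made of stars. For directed acyclic graphs, in the same range, the fraction is only
$$2^{-(1/2+o(1))(\log_2t/\log_2\log_2t)^2},$$
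which answers a question of Schmid and Sly. Both formulas also hold when models are counted instead of graphs. They give, to leading order in the exponent, the largest factor by which uniformly random chain graphs can overrepresent a rare set of models.

*Keywords:* Chain graphs, Lauritzen-Wermuth-Frydenberg interpretation, Andersson-Madigan-Perlman interpretation, multivariate regression interpretation, Markov equivalence, large deviations.

## 1. Introduction

Chain graphs (CGs) generalize directed acyclic graphs (DAGs) by allowing non-directed edges. Their independences can be read according to the Lauritzen-Wermuth-Frydenberg (LWF), the Andersson-Madigan-Perlman (AMP) or the multivariate regression (MVR) interpretation. In each case several graphs may represent the same independence model, and these graphs form a Markov equivalence class. The size of the class measures how much of the graph the independences leave undetermined. It also measures the redundancy that a learning algorithm removes by working with models instead of graphs.

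Sonntag and Peña [16], continuing [11, 17], estimated the average class size for up to 20 nodes by Markov chain Monte Carlo sampling. They found about 26 graphs per model for LWF CGs and about 17 for AMP and MVR CGs. They noted the agreement with DAGs, where the average settles near 4 [7]. They also proposed evaluating learning algorithms on random models instead of random graphs. This raises two questions that an average cannot answer. Are large classes as rare for CGs as for DAGs? And how far apart can the two ways of sampling be?

The closest earlier result is due to Schmid and Sly [14]. They proved that the average class size of DAGs converges. They also proved that the class of a uniformly random DAG has more than $t$ members with probability at most $C\exp(-(\ln t)^{1+\alpha})$, where $\alpha=1/20$. They observed that cliques force $\alpha\le1$, and asked whether $\alpha$ can be taken arbitrarily close to 1. Class sizes have also been studied for random DAGs with a prescribed order [10], for preferential attachment graphs [5], and for sparse DAGs, acyclic directed mixed graphs and cyclic graphs [9]. We know of no earlier tail estimate for CGs.

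In this article we find the tail, including the constant in the exponent, for all three interpretations and for DAGs. For DAGs every $\alpha<1$ is possible and $\alpha=1$ is not. For CGs the corresponding threshold is $\alpha=1/2$. The difference is caused by a family of graphs that we call star chains. They produce large classes far more often than cliques do, and we prove that no other construction improves on them in the leading term.

Section 2 describes the counting approach and Section 3 defines star chains. Section 4 states the results and Section 5 concludes. The Appendix contains the notation, all proofs and an example.

## 2. The Counting Approach

We fix one of the three interpretations, or the class of DAGs. Let $N_n$ be the number of graphs on $n$ labelled nodes and $M_n$ the number of models. Let $h(G)$ be the size of the Markov equivalence class $[G]$ of $G$. In the DAG case only DAGs are counted. We also regard $h$ as a function of the model. Logarithms written $\log$ have base 2.

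We compare two distributions. Under $\mathsf P_n$ a graph is chosen uniformly. Under $\mathsf Q_n$ a model is chosen uniformly, which is the distribution approximated in [16]. For a single model $I$ they are related by
$$\mathsf P_n(I)=\frac{M_n}{N_n}\,h(I)\,\mathsf Q_n(I).\tag{1}$$

The adjacencies of a uniformly random CG are dependent. We show, however, that they can be treated as independent fair coins on any $r$ given positions of a topological order, at the price of a factor $2^{O(r)}$ that does not depend on $n$. We also show that edges which vary within a class are very unlikely to occur far down in the order. The problem then becomes extremal: how many adjacencies must be prescribed to force a class of a given size?

## 3. Star Chains for the Three CG Interpretations

A complete graph on $k$ nodes prescribes about $k^2/2$ adjacencies and gives a class of size $2^{\Theta(k\log k)}$. The following construction is asymptotically much cheaper.

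**Definition 1. Star chain.** A star chain of order $q$ is a CG with components $C_1,\dots,C_q$, in this order, that satisfies the following conditions.

- $C_i$ is a star of non-directed edges with a centre $z_i$ and $i$ leaves.
- For the LWF and MVR interpretations, every node of $C_1\cup\dots\cup C_{i-1}$ is a parent of $z_i$. For the AMP interpretation, $z_i$ has no parents.
- Each leaf of $C_i$ has an arbitrary set of parents in $C_1\cup\dots\cup C_{i-1}$.

**Theorem 1.** *A star chain $G$ of order $q$ has $m=q(q+3)/2$ nodes and satisfies $h(G)\ge2^{q(q+1)/2}$. With the centres and leaves fixed, there are at least $2^{\binom m2-q(q+1)(q+2)/3}$ star chains.*

The point is that one constrained node frees many edges. A star with $a$ leaves, placed after $x$ other nodes, prescribes about $x+a^2/2$ adjacencies and multiplies the class size by $2^a$. The cost per leaf is smallest when $a\approx\sqrt{2x}$, which explains the sizes in Definition 1.

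## 4. Results

### 4.1. Large Classes of CGs

Put $\varphi(L)=\frac13(2L)^{3/2}=\frac{2\sqrt2}{3}L^{3/2}$.

**Theorem 2.** *Fix the LWF, AMP or MVR interpretation. There is a constant $C$ such that, for all sufficiently large $L$ and all $n\ge2L$,*
$$-\varphi(L)-CL\log L\ \le\ \log\mathsf P_n(h\ge2^L)\ \le\ -\varphi(L)+CL^{5/4}\log L .$$
*The upper bound holds for every $n$. The same statements hold for $\mathsf Q_n$.*

Thus the three interpretations have the same tail to leading order, although their equivalence relations differ.

### 4.2. Large Classes of DAGs

**Theorem 3.** *For DAGs, as $k\to\infty$ and uniformly for $n>k$,*
$$\log\mathsf P_n(h\ge k!)=-k^2/2+O(k\log k).$$
*The upper bound holds for every $n$. The same statements hold for $\mathsf Q_n$.*

If $k!\le t<(k+1)!$, then $k=(1+o(1))\log t/\log\log t$. This gives the formula in the abstract and answers the question in [14].

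### 4.3. Random CGs Compared to Random CG Models

The first corollary describes how far sampling graphs can depart from sampling models.

**Corollary 1.** *Fix a CG interpretation. There is a constant $C$ such that $\mathsf Q_n(\mathcal A)\le C\,\mathsf P_n(\mathcal A)$ for all $n$ and all sets $\mathcal A$ of models. In the other direction, as $\lambda\to\infty$ and uniformly for $n\ge\lambda$,*
$$\max\{\mathsf P_n(\mathcal A):\mathsf Q_n(\mathcal A)\le2^{-\lambda}\}=2^{-\lambda}\cdot2^{(1/2+o(1))(3\lambda)^{2/3}} .$$

Hence uniformly random graphs never underrepresent a set of models by more than a constant factor. They can overrepresent a rare set by an unbounded factor, but this factor is smaller than every fixed power of $2^\lambda$.

**Corollary 2.** *Fix a CG interpretation. Under either distribution, each moment of $h$ is bounded in $n$. As $p\to\infty$ and uniformly for $n\ge p^2$, the $p$th moment is $2^{(1/6+o(1))p^3}$.*

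## 5. Conclusion

We have determined the leading term of the logarithmic tail of the class size for the three CG interpretations and for DAGs. Cliques attain it for DAGs and star chains attain it for CGs, where large classes are much more common.

The results are asymptotic in the class size. Star chains overtake cliques only far beyond the 20 nodes sampled in [16], so we do not refine the numerical averages given there. We have also not determined the second-order term in Theorem 2, which might distinguish the interpretations.

## Appendix A

We first give the notation, then the proofs, and finally an example.

### Notation

Graphs have at most one edge between two nodes. An edge is an *arrow* $u\to v$ or a *line* $u-v$. Under the MVR interpretation a line stands for a bidirected edge. We write $u\sim v$ if $u$ and $v$ are adjacent, and $G[A]$ for the subgraph induced by $A$.

A graph is a CG iff it has a *height function*, that is, a real function $f$ with $f(u)=f(v)$ for every line $u-v$ and $f(u)<f(v)$ for every arrow $u\to v$. A *component* is a maximal set of nodes connected by lines. It is a *source component* if it has no parents. A set $A$ is *ancestral* if all edges between $A$ and its complement are arrows leaving $A$.

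An *ordering* lists the nodes so that every component is consecutive and every arrow points forward. We fix one ordering for each graph. Given an integer $D$, we write $T$ for the set of the first $\min(D,n)$ nodes.

A *triple* $(a,b,c)$ consists of distinct nodes with $a\sim b\sim c$ and $a\not\sim c$. It is

- an *immorality* if $a\to b\leftarrow c$,
- a *collider* if neither $a$ nor $c$ is a child of $b$,
- a *triplex* if it is a collider and at least one of $a,c$ is a parent of $b$.

A *complex* is an induced subgraph $a\to b_1-\dots-b_r\leftarrow c$ with $r\ge1$.

Two graphs are Markov equivalent iff they have the same adjacencies and the same complexes (LWF [6]), triplexes (AMP [2, Theorem 5]), colliders (MVR [21, Theorem 1]) or immoralities (DAGs [20]). We call a triple *marked* if it is an immorality in the LWF and DAG cases, a triplex in the AMP case, or a collider in the MVR case. The criteria have three consequences.

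- **(E1)** Equivalent graphs have the same marked triples. An immorality is always marked. A triple with an arrow leaving its middle node is never marked.
- **(E2)** If $G$ and $H$ are equivalent, then so are $G[A]$ and $H[A]$.
- **(E3)** If $A$ is ancestral, then $h(G)\ge h(G[A])$.

For (E3), replace $G[A]$ by an equivalent graph. A complex or marked triple whose inner nodes are in $A$ lies entirely in $A$, and those with inner nodes outside $A$ are unaffected.

An edge *varies* in a family of equivalent graphs if it does not have the same form in all members. *Under fair coins* means that all pairs of nodes are adjacent independently with probability $1/2$. Constants never depend on $n$.

### Proofs for Theorems in Sections 3 and 4

**Proof of Theorem 1.** For each leaf $a$ of each $C_i$, independently, either keep the line $z_i-a$ or orient it. Use $z_i\to a$ for LWF and AMP, and $a\to z_i$ for MVR. These changes are instances of the feasible splits of [15, 19]. They give $2^{q(q+1)/2}$ CGs, whose equivalence we check directly.

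*AMP.* A centre never has a parent, so it is never the middle of a triplex. At a leaf $a$ of $C_i$, only triples $(z_i,a,x)$ could change. Such a triple is a triplex iff $x$ is in an earlier star, whichever form the edge $z_ia$ has.

*MVR.* The children of a centre do not change, so neither do the colliders at it. In a triple $(z_i,a,x)$ at a leaf of $C_i$, the node $x$ is in a later star, because $z_i$ is adjacent to all earlier nodes. Hence $a\to x$, and the triple is never a collider.

*LWF.* Consider a complex with at least two inner nodes, lying in $C_i$. Its inner path contains $z_i$ and has a leaf as an end. The parent of that leaf is adjacent to $z_i$, which contradicts that the complex is induced. So all complexes are immoralities. An arrow $z_i\to a$ is in no immorality, since $z_i$ is adjacent to all other parents of $a$.

Finally, Definition 1 prescribes $\binom{i+1}2$ pairs inside $C_i$ and $\binom{i+1}2-1$ pairs between $z_i$ and earlier nodes. The total is less than $q(q+1)(q+2)/3$, and all other pairs are free. □

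Lemmas 4 to 7 hold both for CGs and for DAGs. Put $\gamma_n=N_n/(n!\,2^{\binom n2})$. The first lemma is known [8, 13, 18], and we include a short proof for CGs.

**Lemma 4.** *There are $\rho>0$ and $C_0\ge1$ such that $C_0^{-1}\le\gamma_n\rho^n\le C_0$ for all $n\ge0$.*

*Proof.* For DAGs, $\gamma_n\rho^n$ has a positive limit with $\rho\approx1.488$ [8, 13].

For CGs, let $w_k$ be the sum of $(-1)^{\text{number of components}}$ over the undirected graphs on $k$ labelled nodes. Inclusion-exclusion over sets of source components gives $\sum_k\binom nkw_k2^{k(n-k)}N_{n-k}=0$ for $n\ge1$. Hence
$$\sum_n\gamma_nz^n=\frac1{\Phi(z)},\qquad \Phi(z)=\sum_k\frac{w_kz^k}{k!\,2^{\binom k2}} .$$
We have $(w_0,w_1,w_2,w_3)=(1,-1,0,-2)$ and $|w_k|\le2^{\binom k2}$. On $|z|=3/2$ this gives
$$|\Phi(z)-(1-z)|\le\frac{1.5^3}{24}+\sum_{k\ge4}\frac{1.5^k}{k!}<0.44<|1-z| .$$
By Rouché's theorem, $\Phi$ has exactly one zero $\rho$ in the disc, and it is simple. Thus $\gamma_n\rho^n$ has a non-zero limit. Since all $\gamma_n$ are positive, so are $\rho$ and the limit. □

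The next lemma plays the role that the tower decomposition plays in [14].

**Lemma 5.** *There is a constant $B$ with the following properties. In (a) and (b), the ordering of a uniformly random graph is cut into $r$ consecutive non-empty parts $V_1,\dots,V_r$ of prescribed sizes.*

*(a) Suppose that an event concerns only adjacencies between different parts, and has probability at most $p$ under fair coins for every choice of the parts. Then its $\mathsf P_n$-probability is at most $B^rp$.*

*(b) A given part of size $\ell$ lies within one component with probability at most $B^r\rho^\ell/\ell!$.*

*(c) Let $\mathcal R$ be a set of undirected graphs on $\{1,\dots,s\}$ that has probability $p$ under fair coins. The probability that $T$ contains distinct nodes $x_1,\dots,x_s$ whose adjacencies form a graph in $\mathcal R$ is at most $D^sB^{2s+1}p$.*

*Proof.* Divide each $V_i$ into three sets. Its *head* consists of its nodes in the component of its first node. Its *tail* consists of its other nodes in the component of its last node. The remaining *body* is a union of components. Let the sizes of head, body and tail be $b_i,m_i,e_i$. For each boundary between two parts, record in one bit whether a component crosses it.

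These data tell us whether an edge between two of the $3r$ sets is a line or a forward arrow. Edges inside a head or tail are lines. The graph is therefore determined by the sets, the bits, the graphs on the bodies, and the adjacencies of all pairs that are not inside a body. For given sizes and bits, the number of graphs satisfying the event in (a) is at most
$$n!\,2^{\binom n2}\,p\prod_i\frac{\gamma_{m_i}}{b_i!\,e_i!}\ \le\ N_n\,C_0^{r+1}\,p\prod_i\frac{\rho^{b_i+e_i}}{b_i!\,e_i!}.$$
Summing over bits and sizes replaces the last product by at most $2^re^{2\rho r}$. This proves (a).

In (b), the given part has $b_i=\ell$ and $e_i=0$, so it contributes $\rho^\ell/\ell!$ in place of $e^{2\rho}$.

For (c), choose the positions of the $x_i$ in at most $D^s$ ways, make each of them a part, and apply (a). □

**Lemma 6.** *Let $\mathcal G$ be a set of graphs on $\{1,\dots,m\}$, $m\ge2$, each with class size at least $t$. For $n>m$,*
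$$\mathsf P_n(h\ge t)\ge|\mathcal G|\,2^{-\binom m2-O(m\log m)} .$$

*Proof.* Choose a set $A$ of $m+1$ nodes. Copy a member of $\mathcal G$ onto its $m$ smallest nodes, preserving the order of the labels, and make the remaining node $w$ a child of all of them. Put any graph $G'$ on the other $n'=n-m-1$ nodes. Add arrows from $A$ to $G'$ arbitrarily, except that $w$ must have a child in each source component of $G'$.

By (E3) the result has class size at least $t$. Every ordering of it starts with $A$, so different choices give different graphs.

If $G'$ has $\sigma$ source components, at least a fraction $2^{-\sigma}$ of the sets of arrows is allowed. The mean of $\sigma$ over all $G'$ is at most $\sum_{k=1}^{n'}\gamma_{n'-k}/(k!\,\gamma_{n'})\le C_0^2e^\rho$. By Jensen's inequality, the mean of $2^{-\sigma}$ is at least a constant $c>0$. The probability is therefore at least
$$c\binom n{m+1}|\mathcal G|\,2^{(m+1)n'}\frac{N_{n'}}{N_n}=\frac{c\,|\mathcal G|}{(m+1)!\,2^{\binom{m+1}2}}\cdot\frac{\gamma_{n'}}{\gamma_n}.$$
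Lemma 4 completes the proof. □

**Lemma 7.** *There is $c>0$ such that, for all sufficiently large $D$, with probability at least $1-2^{-cD}$ every edge that varies in $[G]$ has both ends in $T$.*

*Proof.* We first give a sufficient condition for an edge $uv$ not to vary. For AMP CGs it is a two-sided form of rule S1 in [12]. Suppose that $G$ has immoralities $a\to u\leftarrow a'$ and $b\to v\leftarrow b'$ on six distinct nodes, where $a,a'\not\sim v$ and $b,b'\not\sim u$. Let $H\in[G]$.

- In the LWF and DAG cases, $H$ contains $v\to u$ iff $(a,u,v)$ is marked.
- In the AMP and MVR cases, $H$ contains $u\to v$ iff neither $(a,u,v)$ nor $(a',u,v)$ is marked.

Both statements hold because $(a,u,a')$ is marked in $H$. The symmetric statements hold at $v$. So the marks determine the edge, and it does not vary.

Now consider nodes $u,v$ at positions $i<j$, where $j>D$. Put $\ell=\lfloor(j-1)/7\rfloor$, and let $W_1,\dots,W_7$ be the first seven blocks of $\ell$ nodes. We define three bad events.

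1. One of $W_3,W_5,W_7$ lies within a single component.
2. We have $i>3\ell$, and no non-adjacent $a\in W_1$, $a'\in W_2$ are both adjacent to $u$ and both non-adjacent to $v$; or the same happens with $u$ and $v$ interchanged.
3. We have $i\le3\ell$, and there are no $y\in W_4$, $x\in W_6$ such that $y\not\sim u$ and $x$ is adjacent to $y$, $u$ and $v$.

Pair off the nodes of the two relevant blocks. Under fair coins, the second and third events then have probability at most $2(31/32)^\ell$ and $(15/16)^\ell$. Lemma 5(a,b), with a bounded number of parts, bounds all three probabilities by $O((31/32)^\ell)$. The sum over $i<j$ and $j>D$ is at most $2^{-cD}$.

Suppose that no bad event occurs and that $u\sim v$. If $i>3\ell$, then $W_3$ contains a boundary between components. All edges from $W_1\cup W_2$ to $u$ and $v$ are therefore forward arrows, and the sufficient condition applies.

If $i\le3\ell$, the boundaries in $W_5$ and $W_7$ give $y\to x\leftarrow u$ and $x\to v$. The arrow $x\to v$ does not vary, by the case just treated. By (E1), no member of $[G]$ contains $x\to u$. So the heights in every member satisfy $f(u)\le f(x)<f(v)$, and every member contains $u\to v$. □

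Lemmas 8 to 10 concern a fixed CG interpretation and integers $2\le K\le D$.

**Lemma 8.** *Except with probability $2^{-K^2/5+O(K\log D)}$, both of the following hold.*

*(a) No $H\in[G]$ differs from $G$ on $2K$ pairwise disjoint edges inside $T$.*

*(b) There are no distinct $y_1,\dots,y_K\in T$ and not necessarily distinct $z_1,\dots,z_K\in T\setminus\{y_1,\dots,y_K\}$ such that $y_i\sim y_j\Leftrightarrow y_i\sim z_j$ for all $i<j$.*

*Proof.* Suppose that (a) fails. Each of the $2K$ edges is an arrow in one of the two graphs and is not that arrow in the other. We can therefore name the graphs $H_1,H_2$ and select $K$ disjoint arrows $v_i\to u_i$ that are in $H_2$ but not in $H_1$. Let $f_1,f_2$ be height functions of $H_1,H_2$. Then
$$f_1(u_i)\le f_1(v_i),\qquad f_2(v_i)<f_2(u_i).$$
For LWF, sort the arrows by $f_2(u_i)$. For AMP and MVR, sort them lexicographically by $(f_1(v_i),f_2(u_i))$. Consider $i<j$.

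*Case 1: the interpretation is LWF, or it is AMP and $f_1(v_i)=f_1(v_j)=f_1(u_j)$.* Here $f_2(v_i)<f_2(u_i)\le f_2(u_j)$. If $v_i\sim u_j$ and $v_i\not\sim v_j$, then $(v_i,u_j,v_j)$ is an immorality in $H_2$ and is unmarked in $H_1$.

*Case 2: all other situations.* Here $f_1(v_i)\le f_1(v_j)$ and $f_1(u_j)\le f_1(v_j)$, and for AMP at least one of these inequalities is strict. If $v_i\sim v_j$ and $v_i\not\sim u_j$, then $(v_i,v_j,u_j)$ is marked in $H_1$ and unmarked in $H_2$.

In each case, (E1) excludes one of the four adjacency patterns on the pairs $v_iu_j$ and $v_iv_j$. Which pattern is excluded depends only on the relative heights of the $2K$ nodes under $f_1$ and $f_2$. There are at most $(2K)^{4K}$ possibilities for these. Different $(i,j)$ involve different pairs. The probability under fair coins is thus at most $(2K)^{4K}(3/4)^{\binom K2}$. Now apply Lemma 5(c), noting that $\log(4/3)>2/5$.

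For (b), there are at most $K^K$ patterns of equalities among the $z_j$. For each of them, the adjacencies between the $y$'s and the $z$'s determine the $\binom K2$ adjacencies among the $y$'s. Apply Lemma 5(c) again. □

We next describe the part of a star chain that the upper bound will recover. A *star system* consists of distinct centres $z_1,\dots,z_q$ and pairwise disjoint leaf sets $A_1,\dots,A_q$, containing no centres, such that:

- **(S1)** $|A_j|\ge\log D$, and no two nodes of $A_j$ are adjacent.
- **(S2)** If $i<j$ and $x\in A_i$ is adjacent to some but not all nodes of $A_j$, then $x\sim z_j$ in the LWF and MVR cases, and $x\not\sim z_j$ in the AMP case.

**Lemma 9.** *For $1\le s\le D$, the probability that $T$ contains a star system with exactly $s$ leaves is at most $2^{-\varphi(s)+O(s\log D)}$.*

*Proof.* Fix the sizes $a_j=|A_j|$, in one of at most $2^s$ ways, and put $s_j=a_1+\dots+a_j$. Under fair coins, (S2) holds for a given $x$ and $j$ with probability $(1+2^{1-a_j})/2$. All the conditions involve disjoint sets of pairs. Moreover $(1+2^{1-a_j})^{s_{j-1}}\le(1+2/D)^D\le e^2$. So the conditions hold together with probability at most
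$$e^{2q}\,2^{-\sum_j\left(\binom{a_j}2+s_{j-1}\right)} .$$
By the inequality of arithmetic and geometric means,
$$\binom{a_j}2+s_{j-1}+\frac{3a_j}2=\frac{a_j^2}2+s_j\ge a_j\sqrt{2s_j}\ge\int_{s_{j-1}}^{s_j}\sqrt{2x}\,dx .$$
The sum in the exponent is therefore at least $\varphi(s)-3s/2$. The system has at most $2s$ nodes, so Lemma 5(c) gives the result. □

The following deterministic lemma is the main step of the upper bound.

**Lemma 10.** *Suppose that all edges varying in $[G]$ lie inside $T$, and that (a) and (b) of Lemma 8 hold. Then $T$ contains a star system with at least $\log h(G)-O(K\log D)$ leaves.*

*Proof.* We pass through subfamilies $[G]\supseteq\mathcal F_1\supseteq\mathcal F_2\supseteq\mathcal F_3$, losing a factor $2^{O(K\log D)}$ each time. Fix a height function $f_H$ for each $H\in[G]$.

*Step 1: a small set meets all varying edges.* For $H\in[G]$, take a maximal collection of disjoint edges on which $H$ differs from $G$. By Lemma 8(a), their ends form a set of fewer than $4K$ nodes of $T$. This set meets every edge on which $H$ differs from $G$. There are at most $(D+1)^{4K}$ such sets. Let $Z$ be the most frequent one, and let $\mathcal F_1$ consist of the members that give it.

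Call the components of the graph obtained by deleting $Z$ from $G$ *atoms*. For $H\in\mathcal F_1$, the function $f_H$ is constant on each atom. Hence, within one member, all edges between a given node of $Z$ and a given atom have the same form. An edge between different atoms is an arrow that does not vary in $\mathcal F_1$.

*Step 2: removing reversals.* Call an atom *displaced* in $H\in\mathcal F_1$ if it contains a node $y$ such that, for some $z\in Z$, the arrow $y\to z$ is in $H$ and $z\to y$ is in another member of $\mathcal F_1$.

We claim that fewer than $K$ atoms are displaced in $H$. Otherwise choose such arrows $y_j\to z_j$ from $K$ different atoms, sorted by $f_H(y_j)$. These edges vary, so their ends are in $T$. Let $H_j\in\mathcal F_1$ contain $z_j\to y_j$, and take $i<j$.

- If $y_i\sim y_j$, then $y_i\to y_j$ throughout $\mathcal F_1$. So $H_j$ contains $y_i\to y_j\leftarrow z_j$, while $H$ contains $y_j\to z_j$. By (E1), $y_i\sim z_j$.
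- If $y_i\sim z_j$, then $H$ contains $y_i\to z_j\leftarrow y_j$, while $H_j$ contains $z_j\to y_j$. By (E1), $y_i\sim y_j$.

This contradicts Lemma 8(b) and proves the claim.

For each $H$, record its displaced atoms, and the relative heights (including ties) of these atoms and the nodes of $Z$. There are at most $(D+1)^K(5K)^{5K}$ records. Let $\mathcal F_2$ be a largest subfamily with a common record.

Edges inside $Z$, and edges between $Z$ and the displaced atoms, do not vary in $\mathcal F_2$. No edge occurs in both directions in $\mathcal F_2$, because its end outside $Z$ would belong to a displaced atom. So every varying edge joins $Z$ to an atom. It is a line in some members and an arrow of one fixed direction in the others. Call it *incoming* if that arrow points into $Z$, and *outgoing* otherwise.

*Step 3: removing one of the two directions.* For $z\in Z$, let $\mathrm{In}(z)$ and $\mathrm{Out}(z)$ be the sets of atoms joined to $z$ by incoming and outgoing varying edges.

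Distinct atoms in the same one of these sets are non-adjacent. Indeed, suppose that there is an arrow from $X$ to $X'$. If both are in $\mathrm{Out}(z)$, then a member with lines between $X'$ and $z$ has arrows from $X$ to $z$. If both are in $\mathrm{In}(z)$, then a member with lines between $X$ and $z$ has arrows from $z$ to $X'$. Either conclusion contradicts Step 2.

It follows that each member of $\mathcal F_2$ has the following property.

- *LWF: at most one atom of $\mathrm{In}(z)$ sends arrows to $z$.* Two such atoms would give an immorality, whose arrows cannot vary.
- *AMP: at most one atom of $\mathrm{In}(z)$ is joined to $z$ by lines.* Two such atoms would give an unmarked triple $a-z-b$. This triple is marked in any member of $\mathcal F_2$ that contains $a\to z$.
- *MVR: at most one atom of $\mathrm{Out}(z)$ is joined to $z$ by lines.* Two such atoms would give a marked triple $a-z-b$. This triple is unmarked in any member that contains $z\to a$.

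Record this exceptional atom, or its absence, for each $z$. There are at most $(D+1)^{4K}$ records. Let $\mathcal F_3$ be a largest subfamily with a common record. The edges that vary in $\mathcal F_3$ are all outgoing for LWF and AMP, and all incoming for MVR. From now on, members and varying edges refer to $\mathcal F_3$.

*Step 4: each atom has at most two states.* Suppose that an atom $X$ has varying edges to $z$ and $z'$, and that $z$ is strictly lower than $z'$ in the common order on $Z$. In the outgoing case, a member with lines between $X$ and $z$ has arrows from $X$ to $z'$. In the incoming case, a member with lines between $X$ and $z'$ has arrows from $z$ to $X$. Both are impossible, so $z$ and $z'$ are tied.

Thus, in each member, the varying edges of an atom are either all lines or all arrows. At least $\log|\mathcal F_3|$ atoms must therefore have a varying edge. Choose one varying edge from each. Let $z_1,\dots,z_q$ be the ends of the chosen edges in $Z$, sorted by the common order. Let $A_j$ consist of the other ends of the chosen edges at $z_j$. All these nodes are in $T$. By Step 3, no two nodes of $A_j$ are adjacent.

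*Step 5: verifying (S2).* Let $i<j$, $x\in A_i$ and $a,a'\in A_j$, with $x\sim a$ and $x\not\sim a'$. The edge $xa$ joins different atoms, so it is a non-varying arrow. In the outgoing case take a member $H$ containing $z_i-x$. In the incoming case take one containing $z_j-a$. In both cases
$$f_H(x)\le f_H(z_i)\le f_H(z_j)\le f_H(a),$$
so the arrow is $x\to a$.

For LWF and MVR, suppose that $x\not\sim z_j$. For LWF, the triple $(x,a,z_j)$ is then marked iff the edge $az_j$ is an arrow. For MVR, it is marked iff that edge is a line. Since the edge varies, this contradicts (E1).

For AMP, suppose that $x\sim z_j$. A member containing $z_j-a$ contains $x\to z_j$. This arrow points into $Z$, so it does not vary. The triple $(x,z_j,a')$ is then marked iff the edge $z_ja'$ is a line, again contradicting (E1).

Finally, discard the centres with fewer than $\log D$ leaves, together with their leaves. This removes at most $4K\log D$ leaves, and what remains is a star system. □

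**Proof of Theorem 2.** For the lower bound, let $q$ be the least integer with $q(q+1)/2\ge L$. Then $q=\sqrt{2L}+O(1)$. A star chain of order $q$ has $m=L+O(\sqrt L)<n$ nodes, and $q(q+1)(q+2)/3=\varphi(L)+O(L)$. Theorem 1 and Lemma 6 give the bound for $\mathsf P_n$.

For the upper bound, put $D=\lceil L^2\rceil$ and $K=\lceil3L^{3/4}\rceil$. By Lemmas 7 and 8, the hypotheses of Lemma 10 fail with probability at most $2^{-L^{3/2}}<2^{-\varphi(L)}$ when $L$ is large.

If the hypotheses hold and $h(G)\ge2^L$, then $T$ contains a star system with $s$ leaves, where $L-O(L^{3/4}\log L)\le s\le D$. The bound in Lemma 9 decreases with $s$ in this range. Summing over at most $D$ values of $s$ gives $2^{-\varphi(L)+O(L^{5/4}\log L)}$.

It remains to treat $\mathsf Q_n$. By the upper bound there is $t_0$ such that $\mathsf P_n(h\le t_0)\ge1/2$ for all $n$. The ratio $M_n/N_n$ is the $\mathsf P_n$-mean of $1/h$, so
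$$\frac1{2t_0}\le\frac{M_n}{N_n}\le1 .\tag{2}$$
Together with (1), this gives, for $1\le t<t'$,
$$\frac{\mathsf P_n(h\ge t)-\mathsf P_n(h\ge t')}{t'}\le\mathsf Q_n(h\ge t)\le2t_0\,\mathsf P_n(h\ge t).\tag{3}$$
Take $t=2^L$ and $t'=2^{2L}$. The subtracted term is negligible, and the factor $t'$ is absorbed in the error term. □

For DAGs we need one more lemma. It adds the nodes of a random ordered DAG one at a time, as is also done in [10]. The exceptional parent sets in its proof are those that create a covered edge in the sense of Chickering [4].

**Lemma 11.** *Let $G_s$ be the random DAG on $\{1,\dots,s\}$ in which the arrows $i\to j$, $i<j$, are present independently with probability $1/2$. For $k\ge4$ and $s\le2k$, the probability that $h(G_s)\ge k!$ is at most $2^{-k^2/2+O(k\log k)}$.*

*Proof.* Let $G_j$ be the subgraph on the first $j$ nodes, and let $S$ be the parent set of $j$. For $H\in[G_{j-1}]$, let $e(H,S)$ count the members of $[G_j]$ that restrict to $H$. By (E2), the ratio $h(G_j)/h(G_{j-1})$ is the average of $e(H,S)$ over $H$.

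Suppose that $j$ has a non-empty set $U\subseteq S$ of children in one of these members. Since $j$ has no children in $G_j$, (E1) gives two facts about each $u\in U$. It is adjacent to all other nodes of $S$, and all its parents in $H$ belong to $S$. By acyclicity, every node of $S\setminus U$ is a parent of every node of $U$.

Thus $U$ is a final segment of $S$ in the ordering of $H$, and $e(H,S)\le j$. Moreover, $S$ consists of the last node of $U$ and its parents in $H$. So, for a given $H$, we have $e(H,S)\le1$ for all but at most $j-1$ of the $2^{j-1}$ sets $S$. For $p\ge1$, Jensen's inequality now gives
$$\mathbb E\big[h(G_j)^p\mid G_{j-1}\big]\le h(G_{j-1})^p\,\big(1+2j^{p+1}2^{-j}\big).$$

Take $p=k/\log k$. Then $j^p\ge2^j$ for $2\le j\le k$, and $j^p\le2^j$ for $j\ge k$. Therefore
$$\mathbb E\,h(G_s)^p\le\prod_{j=2}^{2k}3j\max(1,j^p2^{-j})\le(6k)^{2k}\,(k!)^p\,2^{1-k(k+1)/2}.$$
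Markov's inequality completes the proof. □

**Proof of Theorem 3.** A complete DAG on $k$ nodes has class size $k!$, so Lemma 6 gives the lower bound for $\mathsf P_n$.

For the upper bound, put $D=k^3$. Let $X$ be the set of ends of edges that vary in $[G]$, and let $s=|X|$. By Lemma 7 we may assume that $X\subseteq T$. We use two known facts.

- The essential graph, obtained by replacing the varying edges with lines, is a CG with chordal components and with no induced subgraph $a\to b-c$ [1, Theorem 4.1].
- There are at most $2^{r^2/4+O(r)}$ chordal graphs on $r$ labelled nodes [3].

Let $X_1,\dots,X_r$ be the components of the essential graph that have at least two nodes, in topological order, with sizes $s_1,\dots,s_r$. Their union is $X$. By the first fact, for $i<j$ each node of $X_i$ is adjacent to all or none of $X_j$. For given sizes, the logarithm of the number of possible adjacency patterns on $X$ is thus at most
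$$\sum_i\frac{s_i^2}4+\sum_{i<j}s_i+O(s)\le\frac{s^2}4+O(s),$$
where we used $s_i\le s_is_j/2$. There are at most $2^s$ sequences of sizes. By Lemma 5(c), the case $s>2k$ has probability at most
$$\sum_{s>2k}2^{-s^2/4+O(s\log k)}\le2^{-k^2+O(k\log k)}.$$

Now let $s\le2k$. The members of $[G]$ differ only inside $X$, so $h(G)\le h(G[X])$ by (E2). List $X$ according to the ordering of $G$. Apply Lemma 5(c) to the undirected graphs on $\{1,\dots,s\}$ whose forward orientation has class size at least $k!$. By Lemma 11, the total probability over all $s\le2k$ is at most $2^{-k^2/2+O(k\log k)}$.

Inequalities (2) and (3) now hold for DAGs as well. Taking $t=k!$ and $t'=(2k)!$ proves the statements for $\mathsf Q_n$. □

**Proof of Corollary 1.** The first statement follows from (1) and (2). For the second, put $L=(3\lambda)^{2/3}/2$, so that $\varphi(L)=\lambda$. Fix $0<\delta<1$ and let $\lambda$ be large. If $\mathsf Q_n(\mathcal A)\le2^{-\lambda}$, then (1) and Theorem 2 give
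$$\mathsf P_n(\mathcal A)\le2^{(1+\delta)L}\,\mathsf Q_n(\mathcal A)+\mathsf P_n\big(h\ge2^{(1+\delta)L}\big)\le2^{-\lambda+(1+\delta)L+1}.$$

Conversely, Theorem 2 gives $\mathsf Q_n(h\ge2^{(1-\delta)L})\ge2^{-\lambda}$. Also $M_n\ge2^{\binom n2}\ge2^\lambda$. Let $\mathcal A$ consist of $\lfloor2^{-\lambda}M_n\rfloor$ models with $h\ge2^{(1-\delta)L}$. By (1) and (2), $\mathsf P_n(\mathcal A)\ge2^{-\lambda+(1-\delta)L}/(4t_0)$. Since $\delta$ was arbitrary, the result follows. □

**Proof of Corollary 2.** Let $\tau(L)$ be the probability that $h\ge2^L$. The $p$th moment is at most $\sum_{L=0}^\infty2^{p(L+1)}\tau(L)$, which is bounded in $n$ by Theorem 2.

The function $pL-\varphi(L)$ has its maximum $p^3/6$ at $L=p^2/2$. The terms with $L\le2p^2$ therefore sum to at most $2^{(1/6+o(1))p^3}$. For $L>2p^2$ we have $pL\le\frac34\varphi(L)$, so the remaining terms sum to $O(1)$. For the lower bound, the moment is at least $2^{p^3/2}\tau(p^2/2)$, and Theorem 2 applies because $n\ge p^2$. □

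### An Example Illustrating Definition 1

Take $q=2$, with the stars $z_1-a$ and $b-z_2-c$. The four possible arrows from $\{z_1,a\}$ to $\{b,c\}$ are free, so each interpretation has 16 star chains on these stars. Suppose that $a\to b$ is the only one of the four that is present.

Under the AMP interpretation, $z_2$ has no parents and the only triplex is $(a,b,z_2)$. This remains so when any of the three lines are directed towards their leaves.

Under the other two interpretations, the graph also contains $z_1\to z_2$ and $a\to z_2$. For LWF there are no complexes, and directing lines towards the leaves creates none. For MVR the colliders are the four triples with middle node $z_2$, and directing lines towards the centres preserves them and creates no others. In each case we obtain eight equivalent graphs.
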